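# First Order Linear Logic with Contraction: The Exact Complexity of the One-Variable, Ordered and Positive Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

Propositional linear logic with unrestricted contraction and no weakening is decidable and Ackermann-complete, by the methods of Kripke and Urquhart. Its first order version is undecidable. We prove that three classical fragments remain decidable, and we determine their complexity.

For function-free *ordered* formulas with $k$ variables, provability is $\mathbf F_{\omega^{k+1}}$-complete. In particular, the *one-variable* fragment is $\mathbf F_{\omega^2}$-complete. For Mints' *positive* fragment, where every quantifier introduces an eigenvariable, provability is $\mathbf F_{\omega^\omega}$-complete. These results hold for the classical and intuitionistic calculi, with or without exponentials. They therefore cover $\mathrm{FL_{ec}}$ and the distribution-free relevance logic LR. Provability is also $\mathbf F_{\omega^2}$-complete for the monadic LO specifications of Bozzano, Delzanno and Martelli extended with the constant $\mathbf 1$ and contraction.

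The proofs rest on a well quasi-ordering that combines contraction with the identification of names.

## 1 Introduction

Linear logic describes a concurrent system by treating formulas as resources and proofs as executions. Quantifiers add data, and the eigenvariable condition generates fresh names. Automatic verification then depends on finding first order fragments in which provability is decidable.

Bozzano, Delzanno and Martelli (2004) found one such fragment, the monadic part of the language LO with universally quantified goals. Their method relies on weakening. They left as a direction for research the treatment of the constant $\mathbf 1$, which expresses exact reachability and makes weakening inadmissible. We study first order provability when weakening is absent and contraction is present.

**Weakening and Coverability.** The algorithm of Bozzano et al. discards a multiset of atoms if it follows from another by *instantiation* and *weakening*. Instantiation may identify two names. Their termination proof does not use this possibility, because injective renamings already give a well quasi-ordering.

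**Contraction and Reachability.** Read from conclusion to premise, contraction duplicates a resource. It models a medium that may replay a message but never loses one. Here injective renamings no longer suffice: the multisets $\{p(a_1),\dots,p(a_n)\}$ are pairwise incomparable under renaming and contraction. Kripke's decision procedure therefore fails to terminate once names can be created. We show that identifying names restores termination, for the whole set of connectives.

**Our Contribution.** The results are as follows.

1. Identification of names combined with contraction is a well quasi-ordering, even when names are nested to any fixed depth. We bound its controlled bad sequences.
2. This yields decision procedures for ordered sequents, for positive sequents, and for monadic LO programs with $\mathbf 1$ and contraction.
3. We prove matching lower bounds. For sequents they hold already for intuitionistic, exponential-free sequents that are both ordered and positive.

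| Fragment (with contraction, without weakening) | Complete for |
|---|---|
| Propositional (Urquhart 1999; Lazić and Schmitz 2015) | $\mathbf F_\omega$ |
| Monadic LO with $\forall$ and $\mathbf 1$ | $\mathbf F_{\omega^2}$ |
| One variable, function-free | $\mathbf F_{\omega^2}$ |
| Ordered, $k$ variables | $\mathbf F_{\omega^{k+1}}$ |
| Ordered, any number of variables | $\mathbf F_{\omega^\omega}$ |
| Positive, arbitrary signature | $\mathbf F_{\omega^\omega}$ |

### 1.1 Outline of the Paper

Section 2 reviews earlier work. Section 3 defines the logics and states the main theorem. Section 4 studies the ordering, and Section 5 derives the upper bounds. Section 6 encodes a class of machines in the logic, and Section 7 uses them to prove the lower bounds. Section 8 discusses the limits of the results, and Section 9 concludes. Appendix A contains the notation and the quoted results on fast-growing complexity. Three proofs are deferred to Appendix B.

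## 2 Related Works

Decidability in the presence of contraction goes back to Kripke (1959), who combined Curry's lemma with a form of Dickson's lemma. Kiriyama and Ono (1991) proved that propositional $\mathrm{FL_{ec}}$ is decidable and that its first order version is not. Okada and Terui (1999) proved propositional decidability with exponentials. Urquhart (1999) established Ackermann-completeness for LR, and Lazić and Schmitz (2015) extended it to contractive linear logic. Galatos et al. (2025) treat many further structural rules at the propositional level. Our proof search follows Kripke's scheme, and the case $k=0$ of our theorem is due to Urquhart and to Lazić and Schmitz.

The three fragments are well known in other logics. Cintula, Metcalfe and Tokuda (2024) axiomatize the one-variable fragment of $\mathrm{FL_{ec}}$. Our ordered formulas are a variant of those studied in classical logic by Herzig (1990). Mints (1968) proved the positive fragment of intuitionistic logic decidable; see also Dowek and Jiang (2006). We know of no earlier decision procedure for any of the three with contraction and without weakening.

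For Petri nets with fresh names, reachability is undecidable (Rosa-Velardo and de Frutos-Escrig 2011) and coverability is $\mathbf F_{\omega\cdot2}$-complete (Lazić and Schmitz 2016). Coverability for nested counters climbs to $\mathbf F_{\varepsilon_0}$ (Decker and Thoma 2016; Balasubramanian and Schmidt 2026). These coverability results use embeddings between configurations. Our ordering uses surjections, like the homomorphic image orders of Huczynska and Ruškuc (2015), and needs a different encoding of ordinals.

We borrow several techniques. The ranking in Section 4 is modelled on the analysis of Dickson's lemma by Figueira et al. (2011). Zero tests by additive branching come from Lincoln et al. (1992). The use of phase semantics to prove an encoding faithful follows Lafont (1996). Simulation within a budget, and its repetition, are familiar from Urquhart (1999) and Schnoebelen (2010).

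## 3 Linear Logic with Contraction

### 3.1 Sequent Calculi

We start from the two-sided cut-free sequent calculus of first order linear logic (Girard 1987; Troelstra 1992), with atomic identity axioms. Sequents consist of closed formulas. Eigenvariables are taken from an infinite set $\mathcal N$ of *names*. We add contraction for all formulas:

$$\frac{\Gamma,B,B\vdash\Delta}{\Gamma,B\vdash\Delta}\qquad\qquad\frac{\Gamma\vdash B,B,\Delta}{\Gamma\vdash B,\Delta}$$

The *four calculi* are this classical calculus and its intuitionistic restriction, each with or without exponentials. The intuitionistic restriction has at most one formula on the right, and omits ⅋ and $?$. Without exponentials we obtain the first order versions of LR and $\mathrm{FL_{ec}}$. The presence of $\top$ and $\mathbf 0$ makes no difference below.

**Definition 3.1 (Ordered Formulas).** Fix variables $x_1,x_2,\dots$. Ordered formulas and their *levels* are defined inductively.

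- An atom $p(x_1,\dots,x_j)$ has level $j\ge0$. The logical constants have level $0$.
- A connective or exponential applied to ordered formulas gives an ordered formula. Its level is the maximum of theirs.
- If $B$ has level $j+1$, then $\forall x_{j+1}B$ and $\exists x_{j+1}B$ have level $j$.

If $B$ has level $j$ and $u\in\mathcal N^j$, then $B[u]$ results from substituting the names of $u$ for the free variables $x_1,\dots,x_j$. A sequent is *$k$-ordered* if it consists of such formulas $B[u]$, with every $B$ using only $x_1,\dots,x_k$. For ordered sequents the language has no function symbols.

Vacuous quantifiers can always be deleted. The 1-ordered formulas are then exactly those of the one-variable fragment, with predicates of arity at most one.

**Definition 3.2 (Positive Sequents).** A sequent over an arbitrary signature is *positive* if every $\forall$ occurs in it positively and every $\exists$ negatively. Thus the only quantifier rules in its proofs are those with an eigenvariable.

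**Lemma 3.3.** *A positive sequent can be transformed in polynomial time into an ordered sequent that is provable in the same calculi.*

*Proof.* See Appendix B. ∎

### 3.2 The Language $\mathrm{LO^c}$

We extend the version of LO (Andreoli and Pareschi 1991) used by Bozzano et al.

**Definition 3.4 ($\mathrm{LO^c}$ Programs).** *Goals* are built from atoms, $\mathbf 1$, $\bot$ and $\top$ by ⅋, $\&$ and $\forall$. A *program* $P$ is a finite set of universally closed clauses $H\circ\!\!-\,G$. Here $G$ is a goal and $H$ is the ⅋-disjunction of a multiset $\widehat H$ of atoms. A program is *monadic* if its predicates have arity at most one and its only function symbols are constants.

A *fact* is a finite multiset of closed atoms. In facts, $\mathbf 1$ counts as a nullary atom, although it cannot occur in a head. Provability from $P$ is defined by the following rules, where $\Delta$ is a multiset of closed goals and $\mathcal A$ is a fact:

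$$\frac{}{\top,\Delta}\qquad\frac{\Delta}{\bot,\Delta}\qquad\frac{G_1,G_2,\Delta}{G_1\mathbin{⅋}G_2,\Delta}\qquad\frac{G_1,\Delta\quad G_2,\Delta}{G_1\,\&\,G_2,\Delta}\qquad\frac{G[a/x],\Delta}{\forall x\,G,\Delta}$$

$$\frac{G\theta,\mathcal A}{\widehat H\theta,\mathcal A}\;bc\qquad\qquad\frac{}{\mathbf 1}\;\mathbf 1_r\qquad\qquad\frac{A,A,\mathcal A}{A,\mathcal A}$$

The name $a$ is fresh, and $(H\circ\!\!-\,G)\theta$ is a closed instance of a clause. The first five rules are the *right rules*. The last two are our additions to the system of Bozzano et al.

**Example 3.5.** Consider the clauses

$$\begin{array}{l}
init\circ\!\!-\,\forall x\,(req(x)\mathbin{⅋}wait(x))\\
req(x)\circ\!\!-\,paid(x)\\
paid(x)\mathbin{⅋}paid(x)\mathbin{⅋}wait(x)\circ\!\!-\,\mathbf 1
\end{array}$$

The goal $init$ is provable, because a replayed request is paid twice. It is unprovable without contraction. It also becomes unprovable if $wait(x)$ is removed from the last head, because every resource must be consumed. □

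We can now state the main result.

**Theorem 3.6.**

1. *For every fixed $k\ge0$, provability of $k$-ordered sequents is $\mathbf F_{\omega^{k+1}}$-complete in each of the four calculi.*
2. *Provability of ordered sequents with $k$ unrestricted, and provability of positive sequents, are $\mathbf F_{\omega^\omega}$-complete in each of the four calculi.*
3. *Provability of a closed goal from a monadic $\mathrm{LO^c}$ program, over the same signature, is $\mathbf F_{\omega^2}$-complete.*

## 4 A Well Quasi-Ordering for Contraction

### 4.1 Foldings

Fix $k$ and a finite set $\Phi$ of symbols of arity at most $k$. An *address* is a word over $\mathcal N$ of length at most $k$. A *fact over $\Phi$* is a finite multiset of atoms $\varphi(u)$, where the length of the address $u$ is the arity of $\varphi$.

**Definition 4.1 (Folding Order).** A *folding* is a map $f$ on addresses that preserves lengths and prefixes. It acts on facts by replacing each occurrence of $\varphi(u)$ with $\varphi(f(u))$. We write

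- $\mathcal A\preceq\mathcal B$ if $\mathcal A\le\mathcal B$ and the two facts have the same support;
- $\mathcal A\sqsubseteq\mathcal B$ if $\mathcal A\preceq f\mathcal B$ for some folding $f$.

Thus $\mathcal A\preceq\mathcal B$ says that $\mathcal A$ follows from $\mathcal B$ by contractions. Foldings compose and preserve $\preceq$, so $\sqsubseteq$ is a quasi-order. For $k=1$, foldings are just substitutions of names for names.

**Example 4.2.** We have $\{p(a),p(a),q(a)\}\sqsubseteq\{p(b),q(b),p(c),q(c)\}$: send $b$ and $c$ to $a$, then contract $q(a)$. □

### 4.2 The Length of Bad Sequences

We view a fact as a tree. Its *nodes* are the empty address and all prefixes of the addresses of its atoms.

**Definition 4.3 (Types and Slots).** The *type* of a node $u$ is the pair $(X,Y)$, where $X$ is the set of symbols $\varphi$ such that $\varphi(u)$ occurs, and $Y$ is the set of types of the children of $u$. The node has two kinds of *slots*.

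- For $\varphi\in X$, the slot $(u,\varphi)$ has *degree* $0$. Its *value* is the multiplicity of $\varphi(u)$.
- For $\tau\in Y$, the slot $(u,\tau)$ has degree $k-|u|\ge1$. Its value is the number of children of $u$ of type $\tau$.

Let $d$ be $|\Phi|$ plus the total number of possible types at all depths. This number is bounded by a primitive recursive function of $|\Phi|$ and $k$. Every node has at most $d$ slots.

Isomorphic trees are equivalent under $\sqsubseteq$. We may therefore assume that, in every fact, the children of $u$ of type $\tau$ are named $u\cdot(\tau,1),\dots,u\cdot(\tau,m)$.

**Definition 4.4 (Patterns).** A *pattern* consists of a type for the root and an assignment of positive values to finitely many slots of *visible* nodes. The root is visible. If $(u,\tau)$ is assigned the value $m$, then the nodes $u\cdot(\tau,1),\dots,u\cdot(\tau,m)$ are visible and have type $\tau$.

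An unassigned slot of a visible node is a *hole*. A fact *matches* the pattern if it has the given root type and the given values.

**Lemma 4.5.** *Suppose that $\mathcal A$ and $\mathcal B$ match the same pattern, and that every hole has value at least $|\mathcal A|$ in $\mathcal B$. Then $\mathcal A\sqsubseteq\mathcal B$.*

*Proof.* We begin with an observation. Let a node $v$ of $\mathcal B$ and a node $w$ of $\mathcal A$ have the same depth and type, and let $A$ be an atom of $\mathcal A$ at or below $w$. Then the subtree at $v$ can be mapped into the subtree at $w$, preserving parents and types, so that some atom of $\mathcal B$ is sent to $A$.

This follows by induction on $k-|v|$. Each child of $v$ can be sent to a child of $w$ of the same type. If $A$ lies at $w$, then $v$ carries an atom with the same symbol. If $A$ lies at or below a child $w'$, then $v$ has a child of the type of $w'$, and we send that child to $w'$.

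Now let $f$ be the identity on visible nodes. Consider a hole $(u,\tau)$. List as $A_1,\dots,A_s$, with repetitions, the atoms of $\mathcal A$ at or below the children of $u$ of type $\tau$. We have $1\le s\le|\mathcal A|$, so in $\mathcal B$ the node $u$ has at least $s$ children of type $\tau$. Map the subtree of the $i$-th child as in the observation, choosing the atom $A_i$ if $i\le s$ and $A_1$ otherwise. Doing this for every such hole defines $f$ on all nodes of $\mathcal B$. Extend it to a folding in any way.

Since $f$ preserves types, every atom of $f\mathcal B$ occurs in $\mathcal A$. An atom of $\mathcal A$ at a visible node has multiplicity in $\mathcal B$ either equal to that in $\mathcal A$ or at least $|\mathcal A|$. The other occurrences of atoms in $\mathcal A$ have pairwise distinct preimages by construction. Hence $\mathcal A\preceq f\mathcal B$. ∎

A sequence $\mathcal A_0,\mathcal A_1,\dots$ is *bad* if there are no $i<j$ with $\mathcal A_i\sqsubseteq\mathcal A_j$. Let $g(x)=x^2+x+1$.

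**Theorem 4.6 (Length of Bad Sequences).** *Every bad sequence is finite. Suppose moreover that $|\mathcal A_0|\le n$ and $|\mathcal A_{i+1}|\le|\mathcal A_i|+n$ for all $i$. Then the length of the sequence is at most $g_\alpha(\max(d,k+1,n))$, both for $\alpha=\omega^{\omega^{k+1}}$ and for $\alpha=\omega^{\omega^\omega}$.*

*Proof.* We construct finite sets $\Pi_i$ of patterns such that every $\mathcal A_j$ with $j\ge i$ matches a member of $\Pi_i$. The set $\Pi_0$ contains one pattern for each root type, with no slot assigned.

Given $\Pi_i$, choose $\pi\in\Pi_i$ matched by $\mathcal A_i$. To form $\Pi_{i+1}$, replace $\pi$ by all patterns obtained by assigning to one of its holes a positive value smaller than $|\mathcal A_i|$. If $j>i$ and $\mathcal A_j$ matches $\pi$, then $\mathcal A_j$ matches one of the new patterns, by badness and Lemma 4.5.

A pattern with $h_\delta$ holes of degree $\delta$, for each $\delta\le k$, has *weight*

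$$w(\pi)=\omega^k\cdot h_k+\dots+\omega\cdot h_1+h_0.$$

Assigning a value to a hole removes it and creates only holes of smaller degree. So the new patterns have smaller weight than $\pi$. Let $\alpha_i$ be the natural sum of the ordinals $\omega^{w(\pi)}$ for $\pi\in\Pi_i$. Then

$$\omega^{\omega^{k+1}}>\alpha_0>\alpha_1>\cdots,$$

which proves finiteness.

For the bound, put $n_i=g^i(\max(d,k+1,n))$. We claim that $n_i$ bounds $|\mathcal A_i|$, $|\Pi_i|$ and the number of holes of each pattern in $\Pi_i$. This holds for $i=0$. Step $i$ adds at most $n\le n_i$ atoms, at most $n_i^2$ patterns, and at most $n_id\le n_i^2$ holes to a pattern. The claim follows by induction. Hence $\|\alpha_i\|\le n_i$, and Proposition A.1 applies. ∎

## 5 An Effective Proof Search

We treat ordered sequents and monadic programs together. Let $n\ge2$ bound the size of the input.

For a $k$-ordered sequent, let $\Phi$ contain a left and a right symbol for each ordered subformula, with its level as arity. Every sequent in a proof is then a fact over $\Phi$. An *inference* is an instance of a rule other than contraction.

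For a monadic program and a goal $G$, add a clause $q\circ\!\!-\,G$ with $q$ new, and take $q$ as the goal. As Bozzano et al. do, regard $p(c)$ as a nullary symbol whenever $c$ is a constant of the program. We obtain facts over a finite set $\Phi$ with $k=1$. An *inference* is either the axiom $\mathbf 1_r$, or an instance of $bc$ together with the right rules that decompose its body down to facts.

In both cases, the *height* of a proof is the largest number of inferences on a branch. Let $h(\mathcal A)$ be the least height of a proof of $\mathcal A$, or $\infty$ if there is none.

**Lemma 5.1.** *If $\mathcal A\sqsubseteq\mathcal B$, then $h(\mathcal A)\le h(\mathcal B)$.*

*Proof.* See Appendix B. ∎

The next lemma plays the role of Curry's lemma.

**Lemma 5.2.** *From $\mathcal A$ one can compute, in time elementary in $|\mathcal A|+n$, a finite family $\mathit{Step}(\mathcal A)$ of finite sets of facts of size at most $|\mathcal A|+n$, such that:*

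1. *if all members of some set in $\mathit{Step}(\mathcal A)$ are provable, then so is $\mathcal A$;*
2. *if $\mathcal A$ is provable, then some set in $\mathit{Step}(\mathcal A)$ contains only facts $\mathcal B$ with $h(\mathcal B)<h(\mathcal A)$.*

*Proof.* Every inference has a conclusion $\mathcal P+\mathcal C_1+\mathcal C_2$. Here $\mathcal P$ consists of the principal formulas or the clause head, and $\mathcal C_1,\mathcal C_2$ are possibly empty side contexts. Each premise has the form $\mathcal D+\mathcal C_i$ with $|\mathcal D|\le n$. The conditions on eigenvariables and promotion depend only on supports. So an inference remains one when each $\mathcal C_i$ is replaced by some $\mathcal C_i'\preceq\mathcal C_i$.

Let $\mathit{Step}(\mathcal A)$ consist of the sets of premises of the inferences satisfying

$$\mathcal C_1\le\mathcal A,\qquad\mathcal C_2\le\mathcal A,\qquad\mathcal A\preceq\mathcal P+\mathcal C_1+\mathcal C_2.$$

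We take these inferences up to renaming of the names outside $\mathcal A$, which does not affect heights. They can be enumerated in elementary time. The size bound and item 1 are immediate.

A proof of $\mathcal A$ of least height ends with an inference followed by contractions. Thus $\mathcal A\preceq\mathcal P+\mathcal C_1+\mathcal C_2$, and all premises have smaller height. Replace $\mathcal C_i$ by the pointwise minimum $\mathcal C_i'=\min(\mathcal C_i,\mathcal A)$. The support of $\mathcal C_i$ is contained in that of $\mathcal A$, so $\mathcal C_i'\preceq\mathcal C_i$. The heights of the premises therefore do not increase.

For each atom, either its multiplicities in $\mathcal C_1$ and $\mathcal C_2$ are unchanged, or one of them now equals its multiplicity in $\mathcal A$. Hence $\mathcal A\preceq\mathcal P+\mathcal C_1'+\mathcal C_2'$, which proves item 2. ∎

**Proposition 5.3.** *The upper bounds of Theorem 3.6 hold.*

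*Proof.* Search recursively from the input fact. A call on $\mathcal B$ fails if a proper ancestor call has an argument $\mathcal A\sqsubseteq\mathcal B$. Otherwise it succeeds if the calls on all members of some set in $\mathit{Step}(\mathcal B)$ succeed.

Success implies provability by Lemma 5.2(1). Conversely, for a provable input, always choose the set given by Lemma 5.2(2). Heights then decrease strictly along every branch. By Lemma 5.1, none of these calls is cut off, so the search succeeds.

Every branch of the search, without its last element, is a bad sequence satisfying the hypotheses of Theorem 4.6. Let $L$ be the bound given there. The relation $\sqsubseteq$ can be tested by enumerating maps between nodes, so the running time is elementary in $n+L$. Proposition A.2 gives membership in $\mathbf F_{\omega^{k+1}}$ for fixed $k$, and in $\mathbf F_{\omega^\omega}$ in general. Positive sequents are covered by Lemma 3.3. ∎

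## 6 Simulating Store Machines

For the lower bounds we use machines that read and write trees, and whose data may be duplicated at any time.

**Definition 6.1 (Store Machines).** A *store machine of depth $k$* has finitely many states, including $q_{in}$ and $q_{fin}$, and finitely many *data predicates* of arity at most $k$. A configuration consists of a state, a *read address* $u$, a *write address* $v$, and a multiset $\mathcal D$ of data atoms.

Each transition from a state $q$ to a state $q'$ carries one of the instructions below. In the table $c$ is a nullary data predicate, called a *counter*, and $Z$ is a set of data predicates. An instruction whose effect is impossible blocks.

| Instruction | Effect | Clause |
|---|---|---|
| skip | none | $q\circ\!\!-\,q'$ |
| inc $c$ | add $c$ | $q\circ\!\!-\,q'\mathbin{⅋}c$ |
| dec $c$ | remove $c$ | $q\mathbin{⅋}c\circ\!\!-\,q'$ |
| zero $Z$ | check that no predicate of $Z$ occurs in $\mathcal D$ | $q\circ\!\!-\,q'\,\&\,z_Z$ |
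| put $p$ | add $p(v)$ | $q\mathbin{⅋}w(\bar x)\circ\!\!-\,q'\mathbin{⅋}w(\bar x)\mathbin{⅋}p(\bar x)$ |
| get $p$ | remove $p(u)$ | $q\mathbin{⅋}r(\bar x)\mathbin{⅋}p(\bar x)\circ\!\!-\,q'\mathbin{⅋}r(\bar x)$ |
| new $p$ | add $p(va)$ for a name $a$ never used before; $v:=va$ | $q\mathbin{⅋}w(\bar x)\circ\!\!-\,\forall y\,(q'\mathbin{⅋}w(\bar x,y)\mathbin{⅋}p(\bar x,y))$ |
| enter $p$ | remove some $p(ua)$; $u:=ua$ | $q\mathbin{⅋}r(\bar x)\mathbin{⅋}p(\bar x,y)\circ\!\!-\,q'\mathbin{⅋}r(\bar x,y)$ |
| read-up | delete the last name of $u$ | $q\mathbin{⅋}r(\bar x,y)\circ\!\!-\,q'\mathbin{⅋}r(\bar x)$ |
| write-up | delete the last name of $v$ | $q\mathbin{⅋}w(\bar x,y)\circ\!\!-\,q'\mathbin{⅋}w(\bar x)$ |

At any moment, a *duplication* may add another copy of an atom of $\mathcal D$. A run is *accepting* if it leads from $q_{in}$ to $q_{fin}$, with $u$, $v$ and $\mathcal D$ empty at both ends.

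The last column defines an $\mathrm{LO^c}$ program $P$. In it, $\bar x=x_1,\dots,x_j$ and $y=x_{j+1}$, for every $j$ that fits the arities. The letters $r$ and $w$ each stand for one predicate of every arity up to $k$. We complete $P$ with the clauses

$$q_{fin}\mathbin{⅋}r\mathbin{⅋}w\circ\!\!-\,\mathbf 1,\qquad z_Z\circ\!\!-\,\mathbf 1,\qquad z_Z\mathbin{⅋}p(\bar x)\circ\!\!-\,z_Z,$$

where $p$ ranges over the predicates $r$, $w$ and the data predicates outside $Z$. For $k=1$, the program is monadic.

We also associate a sequent with the machine. Let $G^*$ result from $G$ by replacing ⅋, $\&$, $\forall$ and $\mathbf 1$ with $\otimes$, $\oplus$, $\exists$ and a new atom $halt$, respectively. Let $P_j$ be the set of clauses whose universally closed variables are $x_1,\dots,x_j$. For $j=k,\dots,0$, define $\Theta_j$ as the $\&$-conjunction of $\mathbf 1$ and the formulas

$$H^*\multimap G^\circ\qquad\text{for }(H\circ\!\!-\,G)\in P_j.$$

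Here $G^\circ=\exists x_{j+1}(\Theta_{j+1}\otimes B)$ if $G^*=\exists x_{j+1}B$, and $G^\circ=G^*$ otherwise. In this way each new address receives its own copy of the clauses that concern it. The sequent is

$$S:\qquad\Theta_0,\;q_{in},\;r,\;w\vdash halt.$$

It is $k$-ordered, positive and free of exponentials.

**Lemma 6.2.** *In each of the four calculi, $S$ is provable if and only if the fact $\{q_{in},r,w\}$ is provable from $P$.*

*Proof.* See Appendix B. ∎

**Proposition 6.3 (Soundness and Completeness).** *The machine has an accepting run if and only if $\{q_{in},r,w\}$ is provable from $P$.*

*Proof.* Represent a configuration by the fact $\{q,r(u),w(v)\}+\mathcal D$. An accepting run gives a proof in which instructions become inferences and duplications become contractions. The second premise of a zero test is proved by erasing all atoms other than $z_Z$ and then using $z_Z\circ\!\!-\,\mathbf 1$.

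Conversely, take a proof with pairwise distinct eigenvariables. Follow the branch that chooses $q'$ at each $\&$. No atom $z_Z$ occurs on this branch, and it ends in the fact $\{\mathbf 1\}$.

Along the branch, count the state atoms, the $r$-atoms and the $w$-atoms, adding the number of occurrences of $\mathbf 1$ to each count. Clauses preserve the three counts, and contraction, read upwards, cannot lower them. Each count is $1$ at both ends. So only data atoms are duplicated, and every fact before the clause $q_{fin}\mathbin{⅋}r\mathbin{⅋}w\circ\!\!-\,\mathbf 1$ represents a configuration. After that clause no clause applies, so $\mathcal D$ is empty at that point.

Finally, the second premise of a zero test contains no state atom. Only the clauses for $z_Z$ apply above it, and they cannot remove a predicate of $Z$. Hence every zero test on the branch is correct, and the branch is an accepting run. ∎

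## 7 Lower Bounds

A store machine can simulate a Minsky machine, but duplications may corrupt the simulation. We use two clocks. The first forces the simulation to be repeated many times. The second bounds the number of duplications that affect it. There will be more repetitions than such duplications, so one repetition must be correct.

### 7.1 Codes

A duplication can split a node into two nodes that share out its contents, and siblings can be read in any order. We need values that cannot decrease under either effect. We therefore make the number of children more significant than their contents, and we give each child an index.

**Definition 7.1 (Codes and Clocks).** A *code of height $j$* is an expression

$$t=(M;\,(i_1,t_1),\dots,(i_m,t_m)),\qquad0\le i_1<\dots<i_m<M,$$

where $M\ge0$ and the *entries* $t_1,\dots,t_m$ are codes of height $j-1$. If $j=0$, then $m=0$. We call $M$ the *length* of $t$ and $(M,m,i_1,\dots,i_m)$ its *shape*. The norm $\|t\|$ is the largest length of a subcode of $t$.

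Shapes are ordered lexicographically. Codes of equal height are compared first by shape and then lexicographically by entries. This is a well-order, with least element $0=(0;)$.

Every code of height $0$ is *tight*. A code of positive height is tight if $m=M$ and all its entries are tight.

Fix $n>k$. A *clock* is an $(n+1)$-tuple of codes of height $k$. Clocks are ordered lexicographically. A clock is tight if its components are, and its norm is the maximum of their norms.

A tight code has the greatest shape among the codes of its height and length. Put $n_0=2n+2$.

**Lemma 7.2.**

1. *There is a strictly increasing map $T\mapsto T^\#$ from clocks to tight clocks with $\|T^\#\|<2^{\|T\|+1}$.*
2. *There are tight clocks $R_0>\dots>R_N$ with $N=F_{\omega^{k+1}}(n)$ and $\|R_i\|\le n_0+i$.*

*Proof.* (1) We define the map on codes and apply it componentwise. At height $0$ it is the identity. At positive height, let $\rho$ be the number of shapes below the shape of $t$. There are $2^M$ shapes of length $M$, so $m\le2^M-1\le\rho<2^{M+1}$. Let $t^\#$ be the tight code whose entries are $t_1^\#,\dots,t_m^\#$ followed by $\rho-m$ zeros. Both properties follow by induction on the height.

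(2) By Proposition A.1 there is a descending sequence of $F_{\omega^{k+1}}(n)-n$ ordinals $\beta_i<\omega^{\omega^{k+1}}$ with $\|\beta_i\|\le n+i$. Replace each $\beta_i$ by $(n+1)+\beta_i$, and append $n,n-1,\dots,0$. We obtain $\alpha_0>\dots>\alpha_N$ with $\|\alpha_i\|\le2n+1+i$. Write $\Omega_j=\omega^{\omega^j}$. Since $\|\beta_0\|\le n$, we have $\alpha_0<\Omega_k^{n+1}$.

Encode $\gamma<\Omega_0=\omega$ by $(\gamma;)$. Encode $\gamma<\Omega_{j+1}=\Omega_j^\omega$ by the tight code whose entries encode the digits of $\gamma$ in base $\Omega_j$, most significant first and without leading zeros. This encoding is strictly increasing. There are at most $\|\gamma\|+1$ digits, each of norm at most $\|\gamma\|$, so the code has norm at most $\|\gamma\|+1$. To obtain $R_i$, write $\alpha_i$ with exactly $n+1$ digits in base $\Omega_k$ and encode each digit. ∎

### 7.2 Reading and Writing Codes

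**Counter Tests.** A counter can be emptied, or moved into another counter, by a loop ending with a zero test. Given a counter $c$ and a *block* of designated actions, we use two tests. Each has its own auxiliary counter $c'$.

- *At least $c$.* Each action may move one unit from $c$ to $c'$. After the block, $c$ is tested for zero and $c'$ is moved back.
- *At most $c$.* Each action must move one unit from $c$ to $c'$. After the block, $c'$ is moved back.

Duplications only add units. So in every run, neither test leaves $c$ smaller than it was. The first test ensures that the size of the block is at least the initial value of $c$. The second ensures that it is at most the final value of $c$. Without duplications, each test can be passed whenever its inequality holds, and it leaves $c$ unchanged.

**Stores.** A *store* is a private family of data predicates $node$ and $idx$ of arities $1,\dots,k$, and $len$ of arities $0,\dots,k$. The word of a code is

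$$W(t)=\langle\,idx^{i_1}\,W(t_1)\,\rangle\cdots\langle\,idx^{i_m}\,W(t_m)\,\rangle\;len^M.$$

To *write* a code of height $k$, the machine executes its word from the empty address. The letters $\langle$, $idx$, $len$ and $\rangle$ stand for new $node$, put $idx$, put $len$ and write-up. To *read* a code, it uses enter, get and read-up instead, and then tests that the store is empty. The word that is read is chosen nondeterministically.

The finite control enforces the bracket structure. The inequalities $i_1<\dots<i_m<M$ are enforced as follows, separately for reading and writing and for each depth. A counter $b$ starts at zero. Each block of letters $idx$ is tested to be at least $b$, and its size is recorded in a second counter. Then $b$ is emptied and refilled with the recorded amount plus one. The final block of letters $len$ is also tested to be at least $b$, after which $b$ is emptied.

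Thus only words of codes can be read or written, whatever duplications occur. Without duplications, every code can be written and read back.

**Lemma 7.3.** *Suppose that $t$ is written into an empty store, and that the next use of this store reads $t'$. Then $t\le t'$.*

*Proof.* Each node of $t$ is written at an address, and distinct nodes have distinct addresses. Each node of $t'$ is read at an address. Every atom read is a copy of an atom written. By the final emptiness test, every atom is read at least as often as it was written.

We prove the following by induction on the height: if $s$ is a subcode of $t$, and $s'$ is the *only* subcode of $t'$ read at the address of $s$, then $s\le s'$. The lemma is the case of the empty address.

Let the shapes of $s$ and $s'$ be $(M,m,i_1,\dots)$ and $(M',m',i_1',\dots)$. All $len$ atoms at this address are read by $s'$, so $M\le M'$. The addresses of the entries of $s'$ are exactly those of the entries of $s$, possibly with repetitions, so $m\le m'$. If either inequality is strict, then $s<s'$.

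Otherwise the addresses define a bijection between the entries, and each entry of $s'$ is the only subcode read at its address. Its index is therefore at least that of its partner in $s$. Both lists of indices are increasing, so $i_l\le i_l'$ for all $l$. If one of these inequalities is strict, then again $s<s'$.

In the remaining case the sums of the indices agree. So every entry has the same index as its partner, and the bijection preserves positions. The shapes are equal, and the induction hypothesis applies to each pair of entries. ∎

### 7.3 Updating a Clock

We use two families of $n+1$ stores in alternation. A *pass* reads a clock from one family while writing a clock into the other. It copies zero or more initial components, applies the procedure $\mathrm{Update}_k$ to the next one, and applies $\mathrm{Tail}$ to each remaining one.

The procedure $\mathrm{Update}_j$ reads and writes a code of height $j$. It chooses one of two options.

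- It applies $\mathrm{Pivot}$.
- If $j>0$, it copies the shape letter by letter. While doing so, it copies zero or more initial entries, applies $\mathrm{Update}_{j-1}$ to the next entry, and applies $\mathrm{Tail}$ to each remaining entry.

There are two kinds of passes. Below, $\mathsf x$ is a counter.

| | Pivot | Tail |
|---|---|---|
| *Down* | Read a code of length $M\ge1$ whose entries are all $0$. Write a code of length at least $M-1$. If $j>0$, it must have at least $M-1$ entries, each of length at least $\mathsf x$. | Read $0$. Write a code of length at least $\mathsf x$. |
| *Up* | Read any code, say of length $M$. Write a code of length at least $M+1$. | Read any code. Write any code. |

Every numerical requirement here is an "at least" test. It is made against $\mathsf x$, or against a counter that is loaded with $M\pm1$ during the reading and emptied afterwards.

**Lemma 7.4.**

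1. *Suppose that a down pass starts with $\mathsf x\ge\xi$, reads $T$ and writes $T'$. Then every tight clock $B<T$ with $\|B\|<\xi$ satisfies $B\le T'$.*
2. *If an up pass reads $T$ and writes $T'$, then $T<T'$.*
3. *Without duplications, every stored clock $T\ne0$ admits a down pass that writes some $T'<T$. Likewise, for all tight $T<T'$, some up pass leads from $T$ to $T'$.*

*Proof.* (1) We prove the corresponding statement for $\mathrm{Update}_j$ by induction on $j$. Suppose that it reads $t$ and writes $t'$. Let $s<t$ be tight, with $\|s\|<\xi$.

Suppose first that Pivot is used. All entries of $t$ are $0$, so $s$ has a smaller shape than $t$. Since $s$ is tight, its length is at most $M-1$. If $t'$ has greater length than $s$, we are done. Otherwise both have length $M-1$. For $j=0$ this means $s=t'$. For $j>0$, the code $t'$ has exactly $M-1$ entries, and hence the same shape as $s$. Each of its entries has length at least $\xi$ and so exceeds the corresponding entry of $s$.

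Suppose next that the shape is copied. We may assume that $s$ has this shape too, since otherwise $s<t'$. Let $p$ be the position of the recursive call, and let $l$ be the first position where the entries of $s$ and $t$ differ. The entries of $t$ after $p$ are $0$, so $l\le p$.

If $l<p$, then $s<t'$, because the entries up to $l$ are copied. If $l=p$, then $s_p\le t_p'$ by induction. The later entries of $t'$ have length at least $\xi$ and exceed those of $s$. Hence $s\le t'$.

The same comparison of positions applies to the components of a clock.

(2) Pivot strictly increases the length of a subcode, and everything more significant is copied.

(3) For a down pass, always select the last nonzero component or entry. On reaching a code with no nonzero entry, use Pivot and write length exactly $M-1$. For an up pass, follow the first difference between $T$ and $T'$ until the shapes differ. Tight codes with different shapes have different lengths, so Pivot applies there. ∎

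### 7.4 The Reduction

Let $\mathcal M$ be a Minsky machine, started with empty counters. We simulate it using an additional counter $\mathsf{bud}$. An increment moves a unit from $\mathsf{bud}$ to the relevant counter, and a decrement moves it back. Zero tests are executed directly. A *simulation* runs $\mathcal M$ until it halts and then moves all its counters into $\mathsf{bud}$. A *fault* is a duplication of $\mathsf{bud}$ or of a counter of $\mathcal M$.

Our store machine has depth $k$ and works in three phases.

1. Increment $\mathsf{bud}$ any number of times. Increment $\mathsf x$ exactly $2^{n_0+1}$ times. Write a clock whose first component has length at least $\mathsf x$.
2. Perform a simulation. Then either read the clock $0$ and go to phase 3, or double $\mathsf x$, perform a down pass, and repeat phase 2.
3. Empty $\mathsf x$, increment it any number of times, and write any clock. Repeat the following any number of times: decrement $\mathsf{bud}$, perform an up pass, decrement $\mathsf x$. Finally read a clock, decrement $\mathsf x$ at most $n_0$ times, and enter $q_{fin}$.

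Throughout phase 3, every block of letters $len$ that is read is tested to be at most $\mathsf x$. The machine can be constructed in time elementary in $|\mathcal M|+n$.

**Proposition 7.5.** *If $\mathcal M$ halts with the sum of its counters never exceeding $F_{\omega^{k+1}}(n)$, then the store machine has an accepting run. If the store machine has an accepting run, then $\mathcal M$ halts.*

*Proof.* For the first claim we use no duplications. Take $R_0,\dots,R_N$ from Lemma 7.2(2), and give $\mathsf{bud}$ the value $N$. Every simulation succeeds. Phase 2 can be completed by Lemma 7.4(3), since clocks are well-ordered. In phase 3, set $\mathsf x$ to $n_0+N$, write $R_N$, and pass successively to $R_{N-1},\dots,R_0$. When $R_i$ is read, $\mathsf x=n_0+i$, so all tests succeed. At the end all counters and stores are empty.

For the second claim, consider any accepting run. Let $N$ now be the number of iterations in phase 3.

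*There are at most $N$ faults.* The operations of a simulation preserve the sum of $\mathsf{bud}$ and the counters of $\mathcal M$. Each fault raises this sum by one. Phase 3 lowers it exactly $N$ times, and it ends at zero.

*Phase 3 yields a controlled descending sequence.* Let $R_0$ be the clock read last, and let $R_i$ be the clock read in the $i$-th iteration from the end. By Lemmas 7.4(2) and 7.3,

$$R_0>R_1>\dots>R_N.$$

Just after $R_i$ is read, $\mathsf x\ge\|R_i\|$. From then on $\mathsf x$ loses at most $n_0+i$ units, and it ends at zero. So $\|R_i\|\le n_0+i$. The clocks $B_i=R_i^\#$ are therefore tight and strictly descending, with $\|B_i\|<2^{n_0+i+1}$.

*There are more than $N$ simulations.* Let $T_0,\dots,T_K=0$ be the clocks read in phase 2, so that there are $K+1$ simulations. We show by induction on $i\le N$ that $i\le K$ and $B_i\le T_i$.

The clock written in phase 1 has a first component of length at least $2^{n_0+1}$, so it exceeds $B_0$. By Lemma 7.3, $B_0\le T_0$.

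Suppose that the claim holds for some $i<N$. Then $B_{i+1}<T_i$, so $T_i\ne0$ and $i<K$. The down pass that reads $T_i$ starts with $\mathsf x\ge2^{n_0+i+2}>\|B_{i+1}\|$. Lemmas 7.4(1) and 7.3 give $B_{i+1}\le T_{i+1}$.

Hence $K\ge N$, and some simulation has no fault. It starts with the counters of $\mathcal M$ empty, because an absent atom cannot be duplicated. It is therefore a halting computation of $\mathcal M$. ∎

*Proof of Theorem 3.6.* The upper bounds are Proposition 5.3. For the lower bounds we reduce from the bounded halting problem of Proposition A.3.

For fixed $k$, take $n=\max(|\mathcal M|,k+1)$. By Propositions 7.5 and 6.3 and Lemma 6.2, $\mathcal M$ halts if and only if the $k$-ordered positive sequent $S$ is provable. For $k=1$, it halts if and only if $q_{in}\mathbin{⅋}r\mathbin{⅋}w$ is provable from the monadic program $P$. This proves items 1 and 3.

For item 2, take $k=|\mathcal M|$ and $n=k+1$. Then

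$$F_{\omega^\omega}(|\mathcal M|)=F_{\omega^{k+1}}(k)\le F_{\omega^{k+1}}(n),$$

so the same equivalence holds. All these reductions take elementary time. ∎

## 8 Consequences and Limits

**Monadic Algebras.** Cintula, Metcalfe and Tokuda (2024) show that the equations valid in monadic $\mathrm{FL_{ec}}$-algebras correspond to the valid one-variable formulas of first order $\mathrm{FL_{ec}}$. Their language has no nullary predicates, but a nullary $p$ can be replaced by $\forall x\,p'(x)$. By Theorem 3.6(1), this equational theory is decidable and $\mathbf F_{\omega^2}$-complete.

**Dropping Contraction.** Without contraction, the clauses for inc, dec and zero simulate a Minsky machine exactly. LO with $\mathbf 1$ is then undecidable even in the propositional case, as in Lincoln et al. (1992).

**Dropping the Restrictions on Quantifiers.** In $\mathrm{FL_{ec}}$, the formula $\mathbf 1\,\&\,B$ obeys the rules of $!B$. Girard's translation therefore embeds intuitionistic logic into $\mathrm{FL_{ec}}$, preserving variables and the polarity of quantifiers. Intuitionistic logic is undecidable with two unrestricted variables (Kontchakov et al. 2005). It is also undecidable at the second level of the Mints hierarchy, whose first level contains the positive formulas (Schubert et al. 2016). Both results transfer to $\mathrm{FL_{ec}}$.

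## 9 Conclusions

The entailment relation of Bozzano, Delzanno and Martelli allows names to be identified. With weakening, this feature is not needed for termination. With contraction, it is what makes the ordering a well quasi-ordering. It extends the theorems of Kripke and Urquhart to a hierarchy of first order fragments, in which each additional ordered variable multiplies the index of the complexity class by $\omega$.

Our lower bounds use additive connectives. The purely implicational versions of these fragments are decidable by Section 5, and we leave their exact complexity open.

## Appendix A Some Notations

**Multisets.** We write $+$ for multiset sum, $\le$ for inclusion, and $|\mathcal A|$ for the number of occurrences in $\mathcal A$. The *support* of a multiset is the set of its elements.

**Ordinals.** For $\alpha=\omega^{\alpha_1}c_1+\dots+\omega^{\alpha_m}c_m<\varepsilon_0$ in Cantor normal form, the *norm* $\|\alpha\|$ is the maximum of all $c_i$ and $\|\alpha_i\|$, with $\|0\|=0$. Fundamental sequences are given by

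$$(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta(x+1),\qquad(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)},$$

where $\lambda$ is a limit. The fast-growing functions, and the Cichoń functions of a function $g$, are

$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda(x)}(x),$$

$$g_0(x)=0,\qquad g_{\alpha+1}(x)=1+g_\alpha(g(x)),\qquad g_\lambda(x)=g_{\lambda(x)}(x).$$

**Complexity Classes.** Following Schmitz (2016), $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$, where $p$ belongs to a level below $\alpha$ of the extended Grzegorczyk hierarchy. Completeness refers to many-one reductions from those lower levels. We use three published results.

**Proposition A.1** (Schmitz 2014, Theorem 3.3). *Let $g$ be monotone with $g(x)\ge x$, and let $n\ge\|\alpha\|$. The greatest length of a strictly descending sequence $\alpha_0,\alpha_1,\dots$ below $\alpha$ with $\|\alpha_i\|\le g^i(n)$ is $g_\alpha(n)$. When $g$ is the successor function and $\alpha=\omega^\beta$, this number is $F_\beta(n)-n$.*

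**Proposition A.2** (Schmitz 2016, Section 4; Schmitz 2014, Section 4). *Let $\beta\ge\omega$. Let $g$ and $p$ be primitive recursive, with $g$ strictly increasing and $g(x)>x$. A problem decidable in time elementary in $n+g_{\omega^\beta}(p(n))$ belongs to $\mathbf F_\beta$.*

**Proposition A.3** (Schmitz 2016, Section 2.3.2). *For $\beta\ge\omega$, the halting problem for deterministic Minsky machines $\mathcal M$ whose counters have sum bounded by $F_\beta(|\mathcal M|)$ is $\mathbf F_\beta$-complete.*

## Appendix B Proofs of Some Lemmas

**Proof of Lemma 3.3.** Rename bound variables so that each quantifier occurrence has its own variable. The *path* of a variable $y$ lists the variables of the quantifiers enclosing its binder, outermost first, followed by $y$. The *depth* of $y$ is the length of its path.

Replace each quantifier on a variable of depth $j$ by the same quantifier on $x_j$. Replace each atom $A$ by $p_A(x_1,\dots,x_j)$. Here $p_A$ is a new predicate determined by the expression $A$, and $j$ is the depth of the deepest variable of $A$, or $0$ if there is none.

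In the resulting sequent, the free variables of a subformula under $e$ quantifiers form an initial segment of $x_1,\dots,x_e$. So the sequent becomes ordered once vacuous quantifiers are deleted. We compare provability before this deletion.

For both sequents it suffices to consider proofs whose eigenvariables are pairwise distinct and absent from the original sequent. Each formula in such a proof comes from a subformula occurrence of the end sequent, together with an assignment of eigenvariables to the enclosing quantifiers. An eigenvariable is introduced only once. It therefore determines its quantified variable $y$ and the values assigned to the whole path of $y$.

Consequently, two atoms $A$ and $A'$ with such assignments give the same closed atom exactly when $A=A'$ and the assignments agree on the path of the deepest variable. This is also exactly when their translations coincide. So identity axioms correspond. All other rules apply to the two sequents in the same way, and proofs translate in both directions. ∎

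**Proof of Lemma 5.1.** Contractions do not contribute to height. It therefore suffices to transform a proof of $\mathcal B$ into a proof of $f\mathcal B$ of the same height.

For monadic programs, $f$ is a substitution on names. Rename the eigenvariables of the proof apart from the names of $\mathcal B$ and their images, and substitute throughout.

For ordered sequents we use induction on the proof, for all foldings at once. The immediate subformulas of a propositional or exponential compound $B[u]$ have addresses that are prefixes of $u$. Since $f$ preserves prefixes, it maps an instance of a rule for such a compound to an instance of the same rule. The same holds for axioms and contraction.

A quantifier rule with witness $a$ passes from $(Qx_{j+1}B)[u]$ to $B[ua]$. We have $f(ua)=f(u)b$ for some name $b$, and we use $b$ as the new witness.

Suppose instead that $a$ is an eigenvariable. Choose a name $b$ absent from the image of the conclusion. Define $f'(uaw)=f(u)bw$ for all $w$, and let $f'=f$ elsewhere. Then $f'$ is a folding. It agrees with $f$ on the conclusion, where $a$ does not occur. Apply the induction hypothesis to the premise with $f'$, and conclude by the same rule with eigenvariable $b$. ∎

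**Proof of Lemma 6.2.** A proof of $S$ in $\mathrm{FL_{ec}}$ is a proof in all four calculi. A proof in any of them is a proof in the classical calculus with exponentials. So two implications suffice.

*From $P$ to $\mathrm{FL_{ec}}$.* Let $U$ be a finite, nonempty, prefix-closed set of addresses, and let $\Theta_U$ consist of the formulas $\Theta_{|u|}[u]$ for $u\in U$. We show by induction on the proof that, if $\mathcal A$ is provable from $P$ and its addresses lie in $U$, then $\Theta_U,\mathcal A^*\vdash halt$ is provable. We may assume that the eigenvariables of the given proof do not occur in $U$.

For the axiom $\mathbf 1_r$, remove each formula of $\Theta_U$ by selecting its conjunct $\mathbf 1$. Contraction is simulated by left contraction.

Consider $bc$ with a clause of $P_j$ instantiated at the address $u$. Some atom of its head has address $u$, so $u\in U$. Duplicate $\Theta_j[u]$, select the conjunct for this clause, and apply the left rule for $\multimap$. Its first premise derives $H^*[u]$ from the atoms of the head. In its second premise, the left rules for $\otimes$, $\oplus$ and $\exists$ decompose $G^\circ[u]$ as the right rules decompose $G[u]$. If a name $a$ is created, this also releases $\Theta_{j+1}[ua]$, and we add $ua$ to $U$. The induction hypothesis then applies.

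Taking $U$ to contain only the empty address gives a proof of $S$.

*From the classical calculus to $P$.* We use the soundness of phase semantics (Girard 1987). The monoid consists of the facts under $+$, and the pole is the set of facts provable from $P$. Thus

$$X^\perp=\{\mathcal A\mid\mathcal A+\mathcal B\text{ is provable for all }\mathcal B\in X\}.$$

Interpret an atom $A$ by $[\![A]\!]=\{\{A\}\}^{\perp\perp}$, and interpret $halt$ by $\{\{\mathbf 1\}\}^{\perp\perp}$. Quantifiers range over $\mathcal N$.

If $\mathcal A+\mathcal B+\mathcal B$ is provable, then so is $\mathcal A+\mathcal B$. Hence $X\subseteq(X+X)^{\perp\perp}$ for every $X$, and both contraction rules are sound in this model.

We claim the following for closed goals $G_1,\dots,G_m$ built from atoms and $\mathbf 1$ by ⅋, $\&$ and $\forall$. If $\mathcal A+\mathcal B_1+\dots+\mathcal B_m$ is provable for all choices of $\mathcal B_i\in[\![G_i^*]\!]$, then $G_1,\dots,G_m,\mathcal A$ is provable. We argue by induction on the total size of the goals. The case $m=0$ is trivial.

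- If $G_1$ is an atom or $\mathbf 1$, then $\{G_1\}\in[\![G_1^*]\!]$, and we move $G_1$ into $\mathcal A$.
- For ⅋, use $[\![B]\!]+[\![C]\!]\subseteq[\![B\otimes C]\!]$.
- For $\&$, use $[\![B]\!]\cup[\![C]\!]\subseteq[\![B\oplus C]\!]$ to obtain both premises.
- For $\forall$, use $[\![B[a/x]]\!]\subseteq[\![\exists x\,B]\!]$ with $a$ fresh.

Now let $H\circ\!\!-\,G$ be a closed instance of a clause. By the claim and $bc$, the fact $\widehat H+\mathcal A$ is provable for every $\mathcal A\in[\![G^*]\!]^\perp$. Hence

$$[\![H^*]\!]=\{\widehat H\}^{\perp\perp}\subseteq[\![G^*]\!].$$

By downward induction on $j$, the empty fact belongs to $[\![\Theta_j[u]]\!]$ for every $u\in\mathcal N^j$. Indeed, the statement for $j+1$ gives $[\![G^*]\!]\subseteq[\![G^\circ]\!]$ for the instances of clauses in $P_j$, while for $j=k$ we have $G^\circ=G^*$. So the empty fact belongs to the interpretation of every conjunct.

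If $S$ is provable, soundness now gives $\{q_{in},r,w\}\in[\![halt]\!]$. The fact $\{\mathbf 1\}$ is provable, so the empty fact lies in $\{\{\mathbf 1\}\}^\perp$. Every member of $[\![halt]\!]$ is therefore provable from $P$. ∎
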